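# Overcomplete Source Separation from Paired Views: A Sharp Identifiability Threshold for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that identify more sources than sensors rely on non-Gaussianity or on temporal structure. When a system is recorded in several paired views, correlations across views can identify even Gaussian sources, but the existing theory needs invertible mixing matrices. We determine how far beyond that case one can go. Consider $m\ge4$ views with $p$ sensors each, view-specific mixing, and view-specific noise of unknown covariance. We prove that the cross-covariances generically identify $k$ sources whenever
$$k\le \frac{(m-1)p^2}{m+2p-3}-C,$$
where $C$ is an absolute constant. Above $(m-1)p^2/(m+2p-3)$, identifiability fails. Thus each new view initially adds about $p/2$ identifiable sources, and the total saturates near $p^2$.

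## 1 Introduction

Blind source separation asks us to explain observed signals as linear mixtures of independent hidden sources. Often there are more sources than sensors. This *overcomplete* case arises, for instance, whenever a linear causal model has hidden confounders (Hoyer et al., 2008). The first question is then *identifiability*: do the data determine the mixing matrix?

For a single data set of i.i.d. observations, the answer rests on non-Gaussianity. Overcomplete independent component analysis (ICA) identifies the mixing matrix if no source is Gaussian and no two columns are parallel (Eriksson and Koivunen, 2004). One Gaussian source can be tolerated under further conditions, but two cannot (Wang and Seigal, 2026). Second-order methods handle Gaussian sources by using covariances at several time lags or in several time windows (De Lathauwer and Castaing, 2008; Gong et al., 2018).

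A different resource is available when observations are *paired* across views, as when several subjects receive the same stimuli. Independent vector analysis (IVA) gives each view its own mixing matrix and lets each source be correlated across views (Kim et al., 2006). If these correlations differ between sources, i.i.d. Gaussian sources become identifiable (Anderson et al., 2014). That theory and its extensions (Lahat and Jutten, 2019; Richard et al., 2021) assume invertible mixing. They allow at most $p$ sources for $p$ sensors, however many views there are.

To our knowledge, it has been open how many i.i.d. Gaussian sources this model can identify, and even whether the number exceeds $p$. We answer this up to an additive constant.

1. We locate the *threshold* for generic identifiability at $k^*=(m-1)p^2/(m+2p-3)$ sources, with an error bounded uniformly over all $m\ge4$ and $p$.
2. We give *explicit bounds*. With few views, about $(m-1)p/2$ sources are identifiable. With enough views, $p^2-2$ are.
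3. We determine the *least number of views* to within one, for large $p$ and $p<k\le\alpha p^2$, where $\alpha<1$ is fixed.

## 2 Background

**Diversity in the square case.** Suppose views $i$ and $j$ have cross-covariance $\Sigma^{ij}=A^iD^{ij}(A^j)^\top$, where all factors are invertible and $D^{ij}$ is diagonal. Then
$$\Sigma^{12}(\Sigma^{32})^{-1}\Sigma^{34}(\Sigma^{14})^{-1}=A^1\,D^{12}D^{34}(D^{23}D^{14})^{-1}\,(A^1)^{-1}.$$
If the diagonal entries in the middle are distinct, the columns of $A^1$ are recovered as eigenvectors. With more sources than sensors, these cancellations no longer occur.

**Secant varieties.** A property is *generic* if it holds outside a proper algebraic subset. For real parameters, it then holds almost everywhere. For an irreducible algebraic cone $X\subset\mathbb C^N$, let $\sigma_k(X)$ be the closure of the set of sums of $k$ points of $X$. The *Gauss map* sends a smooth point of the projectivization of $X$ to its tangent space. Beyond basic algebraic geometry, we use one published result, stated here for cones.

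**Theorem MM** (Massarenti and Mella, 2024, Theorem 1.5). *Let $X\subset\mathbb C^N$ be an irreducible cone of dimension $\nu$ that spans $\mathbb C^N$ and has a generically finite Gauss map. Suppose that $\dim\sigma_{k+1}(X)=(k+1)\nu\le N$. Then a generic point of $\sigma_k(X)$ is a sum of $k$ points of $X$ in exactly one way, up to order.*

## 3 An Overcomplete Multi-View Model

**Model definition.** We observe paired vectors in $\mathbb R^p$, with $p\ge2$:
$$x^i=A^is^i+\eta^i,\qquad i=1,\dots,m. \tag{1}$$
The mixing matrix $A^i\in\mathbb R^{p\times k}$ has columns $a^i_1,\dots,a^i_k$. The $r$-th source is the vector $(s^1_r,\dots,s^m_r)$, with positive definite covariance $(\omega^{ij}_r)_{i,j}$.

**Assumption 1 (Uncorrelated sources and noises).** *Different sources are uncorrelated. The noises of different views are uncorrelated with each other and with the sources. Each noise has an arbitrary, unknown covariance matrix.*

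All variables may be Gaussian. Writing $x\otimes y=xy^\top$, the cross-covariances are
$$\Sigma^{ij}=\sum_{r=1}^k\omega^{ij}_r\,a^i_r\otimes a^j_r,\qquad i\ne j. \tag{2}$$

**Identifiability.** Let $\theta$ collect the columns $a^i_r$ and the *weights* $\omega^{ij}_r=\omega^{ji}_r$ for $i\neq j$. Two parameters are *equivalent* if they differ by one permutation of the sources, common to all views, and by rescaling each source in each view. We call $\theta$ *identifiable* if every parameter with the same matrices (2) is equivalent to it. The source variances $\omega^{ii}_r$ are left out because they are confounded with the noise.

**The parameter count.** There are $N=\binom m2p^2$ equations in (2). After removing scalings, each source has $\nu=\binom m2+m(p-1)$ parameters. We set
$$k^*=k^*(m,p)=\frac N\nu=\frac{(m-1)p^2}{m+2p-3}.$$

## 4 Identifiability by Second-Order Statistics

### 4.1 The threshold

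Counting parameters can be misleading. For three views it gives $k^*=p$, yet not even two sources can be separated.

**Proposition 1 (Four views are needed).** *If $m\in\{2,3\}$ and $k\ge2$, a generic parameter is not identifiable.*

From four views on, the count is correct up to a constant.

**Theorem 2 (Identifiability threshold).** *There is an absolute constant $C$ such that the following hold under Assumption 1, for all $m\ge4$ and $p\ge2$.*

*(a) If $k\le k^*-C$, a generic parameter is identifiable.*

*(b) If $k>k^*$, a generic parameter is not identifiable. For jointly Gaussian sources and noises with positive definite covariances, even the full distribution does not determine the mixing matrices up to permutation and scaling.*

### 4.2 Explicit bounds

The constant produced by our proof is large, but in several ranges the loss is small and explicit.

**Theorem 3 (Explicit conditions).** *A generic parameter is identifiable in each of the following cases:*

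1. *$m\ge4$ and $k<(m-1)\lfloor(p-m+1)/2\rfloor$;*
2. *$200<m\le p^2/20-2p+3$ and $k\le k^*-55$;*
3. *$p\ge3$, $m\ge2p^3+2p+8$ and $k\le p^2-2$.*

For example, ten views with $100$ sensors each identify $404$ sources and cannot identify $435$.

### 4.3 The number of views

**Corollary 4 (Least number of views).** *Fix $\alpha<1$. For all sufficiently large $p$ and all $p<k\le\alpha p^2$, the least number of views giving generic identifiability is $m_0$ or $m_0+1$, where*
$$m_0=1+\left\lceil\frac{2k(p-1)}{p^2-k}\right\rceil.$$

The negative results are proved in Appendix A and the positive ones in Appendix E.

## 5 Rigidity by Cores and Stars

We show that the Jacobian of (2) has the largest possible rank, by splitting it into pieces that use disjoint pairs of views. From now on parameters may be complex.

### 5.1 The linearized system

Perturbing $a^i_r$ by $b^i_r$ and $\omega^{ij}_r$ by $\delta^{ij}_r=\delta^{ji}_r$ preserves $\Sigma^{ij}$ to first order when
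$$\sum_{r=1}^k\Big[\omega^{ij}_r\big(b^i_r\otimes a^j_r+a^i_r\otimes b^j_r\big)+\delta^{ij}_r\,a^i_r\otimes a^j_r\Big]=0. \tag{3}$$

Call an unordered pair of views an *edge*, and a source–view pair $(r,i)$ a *slot*. A set $\Lambda$ of slots and a set $E$ of edges define a *subsystem*. Its equations are (3) for $ij\in E$. Its unknowns are $b^i_r$ for $(r,i)\in\Lambda$, and $\delta^{ij}_r$ for $ij\in E$ and **all** $k$ sources. The other $b^i_r$ are set to zero. The *full system* has all slots and all edges.

Rescaling gives the *trivial* solutions
$$b^i_r=\zeta^i_ra^i_r,\qquad\delta^{ij}_r=-\omega^{ij}_r(\zeta^i_r+\zeta^j_r),$$
where $\zeta$ is supported on $\Lambda$. A subsystem is *rigid at $\theta$* if all columns are nonzero and all solutions are trivial. It is *rigid* if this holds at some $\theta$. We use three immediate facts.

- Rigidity at $\theta$ is a maximal-rank condition, so it is Zariski open.
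- It is preserved by removing slots, by deleting sources, and by a change of basis in any view.
- An edge with no slots is rigid if $k\le p^2$, since $k$ generic rank-one matrices are then independent.

**Proposition 5 (From rigidity to identifiability).** *If the full system with $k+1$ sources is rigid, a generic parameter with $k$ sources is identifiable.*

### 5.2 Stars

After eliminating $\delta$, an edge supplies $p^2-k$ equations, and a slot has $p-1$ degrees of freedom. So one edge should determine
$$\tau=\frac{p^2-k}{p-1}$$
slots. The next lemma attains this rate even when $\tau$ is not an integer.

**Lemma 6 (Star).** *Let $2p<k<p^2$. Take a view $i$, sources $1,\dots,u$, and distinct further views $j_1,\dots,j_d$, where $d=\lceil u/\tau\rceil$. The subsystem with slots $(1,i),\dots,(u,i)$ and edges $ij_1,\dots,ij_d$ is rigid at some $\theta$ for which $\omega^{ij_\ell}_s=0$ whenever $\ell>\lceil s/\tau\rceil$.*

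### 5.3 Cores

A star determines columns in one view when the columns in its neighbors are held fixed. Each source therefore needs a starting point. A *core* is a rigid subsystem with slot set $R\times I$, where $R$ is a set of sources, $I$ is a set of views, and all edges lie within $I$.

**Lemma 7 (Complete core).** *Let $n\ge4$, $h\ge1$ and $q=p-2h-n+1\ge0$. Suppose $k\le(n-1)h+q(q+2h)$. Then any set of at most $(n-1)h$ sources and any $n$ views, with all edges between them, form a core.*

**Lemma 8 (Bipartite core).** *Let $2p<k<p^2$ and $D=\lceil1/\tau\rceil$. Any single source forms a core on a complete bipartite graph whose sides have $D+1$ and $(D+1)(p-1)$ views.*

### 5.4 Assembling the pieces

The stars may depend on each other cyclically. It is enough that each source, taken separately, spreads outward from its cores.

**Lemma 9 (Assembly).** *Let $2p<k<p^2$. Suppose we are given:*

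- *cores with disjoint slot sets;*
- *integer levels $\lambda_r(i)\ge0$ that vanish exactly on the slots of the cores;*
- *for each view $i$, an ordering of the $u_i$ sources with $\lambda_r(i)>0$, and a list of at least $u_i/\tau$ other views.*

*Suppose that no edge occurs twice among the core edges and the edges joining views to their lists. Suppose also that, whenever $r$ is the $s$-th source of view $i$,*
$$\lambda_r(j)<\lambda_r(i)\quad\text{for the first }\lceil s/\tau\rceil\text{ views }j\text{ in the list of }i. \tag{4}$$
*Then the full system is rigid.*

Let $t$ be the value of $\tau$ at $k=k^*$. Then
$$t=\frac{2p^2}{m+2p-3},\qquad k^*=\frac{(m-1)t}{2}=p^2-(p-1)t, \tag{5}$$
and $t\le p$ for $m\ge3$. Arranging cores and stars so that almost no equation is wasted gives the following.

**Proposition 10 (Rigidity of the full system).** *The full system is rigid in each of these cases:*

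1. *$m\ge4$ and $k\le(m-1)\lfloor(p-m+1)/2\rfloor$;*
2. *$m>200$, $t\ge40$ and $k\le k^*-54$;*
3. *$2p<k<p^2$ and $m\tau\ge2k+p(4\tau^2+6\tau+2)$.*

## 6 Discussion and Related Work

**Noisy and noiseless views.** Our positive results also hold without noise. If the noise is known to vanish, the within-view covariances become informative, and the parameter count rises to $p(mp+1)/(m+2p-1)$. This is less than $k^*(m+1,p)+1$. Up to a constant number of sources, that knowledge is worth at most one extra view.

**Related work.** The closest results are those of Anderson et al. (2014), who characterize identifiability for invertible mixing, and Gong et al. (2018), who treat overcomplete joint source separation. The latter stack several cross-covariances for each pair of views into a tensor, which requires temporal structure. We have one matrix per pair. Domanov and De Lathauwer (2016) give generic bounds for second-order separation with time lags in a single view. Theorem 2 plays the role that Ledermann's bound plays in factor analysis, where generic global identifiability is due to Bekker and ten Berge (1997).

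**Proof techniques.** Computing secant dimensions by specializing tangent spaces goes back to Terracini; see Abo et al. (2009). The scaling in Lemma 9 is a degeneration of the kind used by Draisma (2008). Stars resemble vertex additions in rigidity theory, a subject that Singer and Cucuringu (2010) connected to matrix completion. The general bound of Blomenhofer and Casarotti (2023) covers $k\le N/\nu-\nu$, a range that is empty here.

**Limitations.** We do not decide the bounded window $k^*-C<k\le k^*$, and it does contain exceptions. For $p=2$ and $k=3$, a change of basis gives all views the same three column directions. Every $\Sigma^{ij}$ is then symmetric, and any other three directions fit equally well, although $k^*>3$ for $m>7$. Our results are generic, so they need not apply to structured parameters. We also give no efficient recovery algorithm.

## 7 Conclusion

Correlations across paired views can replace non-Gaussianity in overcomplete source separation. With at least four views, cross-covariances identify as many sources as the parameter count allows, up to an absolute constant, even when the noise covariances are unknown. Whether polynomial-time methods can approach this threshold remains open.

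---

# Appendix

Appendix A relates rigidity to identifiability and proves the negative results. Appendices B and C treat stars and cores. Appendix D assembles them, and Appendix E deduces the main theorems.

## A Rigidity and identifiability

### A.1 Proof of Proposition 5

Let $X\subset\mathbb C^N$ be the closure of the set of one-source terms $(\omega^{ij}a^i\otimes a^j)_{i<j}$. It is an irreducible cone that spans $\mathbb C^N$, and $\dim X\le\nu$. Rigidity with $k+1$ sources says that the Jacobian of (2) has rank $(k+1)\nu$. Hence $\dim X=\nu$ and $\dim\sigma_{k+1}(X)=(k+1)\nu\le N$.

At a generic point of $X$ all weights are nonzero. The tangent space there consists of the arrays
$$Z^{ij}=\omega^{ij}(b^i\otimes a^j+a^i\otimes b^j)+\delta^{ij}a^i\otimes a^j.$$
Its projection to block $ij$ has annihilator $(a^i)^\perp\otimes(a^j)^\perp$. Since $p\ge2$, it determines the lines $\mathbb Ca^i$. Fix representatives of these lines.

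Modulo $a^i$ in the first factor, $Z^{ij}$ equals $\omega^{ij}b^i\otimes a^j$. So the tangent space determines each row $(\omega^{ij})_{j\ne i}$ up to a scalar. The weights are symmetric and nonzero, so these scalars agree. The Gauss map is therefore generically injective.

By Theorem MM, for generic $\theta$ the matrices (2) determine the $k$ one-source terms up to order. A term with nonzero weights determines its columns and weights up to rescaling. Real parameters are Zariski dense, so the conclusion holds for generic real $\theta$. ∎

### A.2 Proof of Theorem 2(b)

The real parameter space has dimension $k(\nu+m)$. Near a generic $\theta$, the map (2) has constant rank at most $N$. Its fiber is thus locally a manifold of dimension at least $k(\nu+m)-N>km$. The parameters equivalent to $\theta$ form finitely many orbits of dimension $km$. So the fiber contains inequivalent parameters $\theta'$ arbitrarily near $\theta$.

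These can be chosen with different column directions. If $k\le p^2$, this is automatic, since the columns and (2) determine the weights. If $k>p^2$, the matrices $a^i_r\otimes a^j_r$ span $\mathbb R^{p\times p}$, so any small change of the columns can be offset by a small change of the weights.

Keep the source variances fixed, and absorb the change in each within-view covariance into the noise covariance. For $\theta'$ near $\theta$, all source and noise covariances remain positive definite. The two Gaussian models then have the same distribution. ∎

### A.3 Proof of Proposition 1

For $m\le3$, nonzero weights can be written as $\omega^{ij}_r=\epsilon_rc^i_rc^j_r$ with real $c^i_r$ and $\epsilon_r=\pm1$. For $m=3$, take $\epsilon_r$ to be the sign of the product of the three weights. After rescaling, $\Sigma^{ij}=A^iS(A^j)^\top$ with $S=\operatorname{diag}(\epsilon_r)$.

These matrices are unchanged if every $A^i$ is replaced by $A^iQ$, where $QSQ^\top=S$. A small ordinary or hyperbolic rotation of the first two sources is such a $Q$, and it changes the column directions. ∎

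## B Stars

### B.1 A packing lemma

**Lemma 11.** *Let $a_1,\dots,a_k\in\mathbb C^p$, with any $p$ of them independent. Let $W_1,\dots,W_k$ be subspaces of $\mathbb C^p$. Suppose that, with at most one exception, each $W_r$ is either the line $\mathbb Ca_r$ or all of $\mathbb C^p$, and that at least $p$ are such lines. Then, for generic $c_1,\dots,c_k\in\mathbb C^p$, the map*
$$T:\bigoplus_rW_r\to\mathbb C^{p\times p},\qquad (y_r)\mapsto\sum_ry_r\otimes c_r$$
*has rank $\min(p^2,\sum_r\dim W_r)$.*

*Proof.* We group the subspaces. Each copy of $\mathbb C^p$ forms its own group. The exceptional subspace is completed to a direct-sum decomposition of $\mathbb C^p$ by some of the lines, which is possible because the lines span. The remaining lines are taken $p$ at a time. In each group the sum is direct, and it equals $\mathbb C^p$ except possibly in the last group.

For $g\le p$, let $c_r$ be the $g$-th standard basis vector on the $g$-th group. If there are at most $p$ groups, $T$ is injective. Otherwise it is onto. Maximal rank is an open condition. ∎

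### B.2 Proof of Lemma 6

Drop the superscript $i$, and fix columns $a_r$ with any $p$ independent. Put $n_\ell=\lceil\ell\tau\rceil$ for $0\le\ell<d$, and $n_d=u$. On edge $ij_\ell$, give weight $1$ to the sources with $(\ell-1)\tau<r\le n_\ell$, and weight $0$ to the others. This has the required zeros.

The number $f_\ell=(n_\ell-\ell\tau)(p-1)$ is an integer. It satisfies $0\le f_\ell<p-1$ for $\ell<d$, and $f_d\le0$.

We choose $A^{j_1},A^{j_2},\dots$ in turn. For $1\le\ell<d$, we construct a subspace $H_\ell\ni a_{n_\ell}$ of dimension $1+f_\ell$ such that every solution of the first $\ell$ edge equations satisfies:

- (a) $b_{n_\ell}\in H_\ell$;
- (b) if $b_{n_\ell}\in\mathbb Ca_{n_\ell}$, then $b_r\in\mathbb Ca_r$ for all $r\le n_\ell$.

**The equation at stage $\ell\le d$.** Let $W_r=\mathbb C^p$ for $n_{\ell-1}<r\le n_\ell$. If $\ell>1$, let $W_{n_{\ell-1}}=H_{\ell-1}$. Let all other $W_r$ be the lines $\mathbb Ca_r$. Then
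$$\sum_r\dim W_r=k+f_{\ell-1}+(n_\ell-n_{\ell-1})(p-1)=p^2+f_\ell.$$
At most $\lceil\tau\rceil+1\le p+1$ of these spaces are not lines. Since $k>2p$, Lemma 11 applies with $c_r=a^{j_\ell}_r$. The equation of edge $ij_\ell$ reads $T(y)=0$, where $y_r=\omega_rb_r+\delta_ra_r\in W_r$.

We claim that $y=0$ implies $b_r\in\mathbb Ca_r$ for all $r\le n_\ell$. This is immediate for sources of weight $1$, which settles $\ell=1$. For $\ell>1$, source $n_{\ell-1}$ has weight $1$ unless $(\ell-1)\tau$ is an integer, in which case $H_{\ell-1}$ is a line. Either way, property (b) of the previous stage applies and proves the claim.

**Stages $\ell<d$.** For generic $c$, the map $T$ is onto, so its kernel has dimension $f_\ell$. Now shrink $W_{n_\ell}$ to the line $\mathbb Ca_{n_\ell}$. The total dimension becomes $p^2+f_\ell-(p-1)$ if $n_\ell>n_{\ell-1}$, and $k$ otherwise. Both are below $p^2$, so for generic $c$ the restriction of $T$ is injective.

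Hence the map sending $y\in\ker T$ to the class of $y_{n_\ell}$ in $\mathbb C^p/\mathbb Ca_{n_\ell}$ is injective. Let $H_\ell\subset\mathbb C^p$ be the preimage of its image. Source $n_\ell$ has weight $1$, so (a) holds, and (b) follows from the claim.

**Stage $d$.** Here $T$ is injective for generic $c$, so $b_r\in\mathbb Ca_r$ for all $r\le u$. Subtract a trivial solution to make $b=0$. On every edge, the injectivity shown above makes the $k$ matrices $a_r\otimes c_r$ independent. Thus $\delta=0$. ∎

## C Cores

### C.1 Proof of Lemma 7

Put $g=n-1$. Since slots and sources can be removed, we may assume that the core has exactly $gh$ sources and that $k=gh+2hq+q^2$.

**A coloring.** We assign one of $g$ colors $\chi(i,j)$ to each ordered pair of distinct views.

If $n$ is even, split the complete graph into $g$ perfect matchings, and let $\chi(i,j)$ be the matching containing $ij$.

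If $n$ is odd, identify the views with $\mathbb Z_n$ and the colors with its nonzero elements. Put $\chi(i,j)=(i+j)/2$ if $i+j\ne0$, and $\chi(i,-i)=i$. Call the edges $\{i,-i\}$ *special*. For even $n$, no edge is special.

The coloring is symmetric off the special edges and has two further properties.

- (P1) For each $i$, the map $j\mapsto\chi(i,j)$ is a bijection onto the colors.
- (P2) For each $j$, the other views can be ordered cyclically as $i_1,\dots,i_g$ so that consecutive colors $\chi(i_\ell,j)$ differ.

For (P2), these colors are all distinct when $n$ is even. When $n$ is odd, only the color $-j$ can repeat, it occurs at most twice, and $g\ge4$.

**The columns.** Write
$$\mathbb C^p=U_1\oplus\dots\oplus U_h\oplus U'\oplus U''.$$
Each $U_\rho$ has a basis $u_{\rho1},u_{\rho2}$. The space $U'$ has a basis $(f_\gamma)$ indexed by the colors, and $U''$ has a basis $e_1,\dots,e_q$. We use three kinds of sources:

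- the $gh$ core sources $(\gamma,\rho)$, with columns $f_\gamma+v^i_{\gamma\rho}$, where $v^i_{\gamma\rho}\in U_\rho$;
- $2hq$ sources $(\alpha,\rho,s)$, $s=1,2$, with column $e_\alpha+u_{\rho s}$ in every view;
- $q^2$ sources with generic columns in $U''$.

Take the vectors $v$ and the weights generic, and consider a solution of (3). After subtracting a trivial solution, $b^i_{\gamma\rho}$ has zero $f_\gamma$-coordinate.

Each step below needs a matrix, polynomial in $(v,\omega)$, to have full column rank. It suffices to check this at one point, and the point may differ from one matrix to the next.

**Step 1: the blocks $U_\sigma\otimes U_\rho$ with $\sigma\ne\rho$.** Let $x^i_\gamma$ be the $U_\sigma$-component of $b^i_{\gamma\rho}$, and let $y^j_\gamma$ be the $U_\rho$-component of $b^j_{\gamma\sigma}$. No $\delta$-term enters this block. For each ordered pair $(i,j)$,
$$\sum_\gamma\omega^{ij}_{\gamma\rho}\,x^i_\gamma\otimes v^j_{\gamma\rho}+\sum_\gamma\omega^{ij}_{\gamma\sigma}\,v^i_{\gamma\sigma}\otimes y^j_\gamma=0. \tag{6}$$

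Keep $v$ generic. For $\gamma\in\{\chi(i,j),\chi(j,i)\}$, let $\omega^{ij}_{\gamma\rho}$ be $\varepsilon$ on special edges and $1$ on other edges. Let it be $0$ for all other $\gamma$. For odd $n$, the unknown $x^i_i$ occurs only in equation $(i,-i)$, and we replace it by $x^i_i/\varepsilon$. At $\varepsilon=0$, the first sum in (6) becomes the single term $x^i_\gamma\otimes v^j_{\gamma\rho}$ with $\gamma=\chi(i,j)$.

Let $\varphi_{ij}$ be a nonzero functional on $U_\rho$ that kills this $v^j_{\gamma\rho}$. Applying it to the second factor gives
$$\sum_\gamma\omega^{ij}_{\gamma\sigma}\,\varphi_{ij}(y^j_\gamma)\,v^i_{\gamma\sigma}=0,\qquad i\ne j. \tag{7}$$

Fix $j$, order the other views as in (P2), and number the colors cyclically as $\gamma_1,\dots,\gamma_g$. On edge $i_\ell j$, let $\omega_{\gamma\sigma}$ be $1$ for $\gamma\in\{\gamma_\ell,\gamma_{\ell+1}\}$ and $0$ otherwise. Two generic vectors of $U_\sigma$ are independent. So (7) says that $y^j_{\gamma_\ell}$ is killed by both $\varphi_{i_\ell j}$ and $\varphi_{i_{\ell-1}j}$. These functionals are independent by (P2), so $y^j=0$.

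For generic weights $\omega_{\gamma\sigma}$, therefore, (7) forces $y^j=0$ for all $j$ at once. Then $x=0$ by (P1). Thus (6) has full column rank at $\varepsilon=0$, and so also for small $\varepsilon\ne0$. We conclude that $b^i_{\gamma\rho}$ has no component in $U_\sigma$ for $\sigma\ne\rho$.

From now on we fix $\rho$ and omit it from the notation.

**Step 2: the block $f_\gamma\otimes U_\rho$.** Fix $\gamma$. Let $z^i_\beta$ be the $f_\gamma$-coordinate of $b^i_\beta$ for $\beta\ne\gamma$, and let $x^j$ be the $U_\rho$-component of $b^j_\gamma$. By Step 1,
$$\sum_{\beta\ne\gamma}\omega^{ij}_\beta z^i_\beta v^j_\beta+\omega^{ij}_\gamma x^j+\delta^{ij}_\gamma v^j_\gamma=0. \tag{8}$$
Put $\xi^j=\det(x^j,v^j_\gamma)$. Taking determinants with $v^j_\gamma$ gives
$$\sum_{\beta\ne\gamma}\omega^{ij}_\beta z^i_\beta\det(v^j_\beta,v^j_\gamma)+\omega^{ij}_\gamma\xi^j=0. \tag{9}$$

To check the rank, make all $\det(v^j_\beta,v^j_\gamma)$ and all $\omega^{ij}_\gamma$ equal to $1$. Let $\mathcal Z$ be the space of edge weightings that sum to zero at every view, and choose the $n-2$ weightings $\omega_\beta$ generically in $\mathcal Z$. Summing (9) over $j$ gives $\sum_{j\ne i}\xi^j=0$ for every $i$, so $\xi=0$.

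Since $n\ge4$, the 4-cycles with alternating signs show that $\mathcal Z$ restricts onto the zero-sum weightings of the edges at $i$. That space has dimension $n-2$. The vectors $(\omega^{ij}_\beta)_j$ are therefore independent, and $z=0$.

Return to generic parameters. We have shown that the vectors $b$ have no $U'$-component, and that $x^j=\zeta^j_\gamma v^j_\gamma$ for some scalars $\zeta^j_\gamma$. Equation (8) gives $\delta^{ij}_\gamma=-\omega^{ij}_\gamma\zeta^j_\gamma$. By symmetry in $i$ and $j$, the scalar $\zeta^j_\gamma=\zeta_\gamma$ does not depend on $j$.

**Step 3: the block $e_\alpha\otimes U_\rho$.** Let $y^i_\gamma$ be the $e_\alpha$-coordinate of $b^i_\gamma$. Then
$$\sum_\gamma\omega^{ij}_\gamma y^i_\gamma v^j_\gamma+\sum_{s=1}^2\delta^{ij}_{\alpha s}u_s=0. \tag{10}$$
Subtracting the equation for $(j,i)$ gives
$$\sum_\gamma\omega^{ij}_\gamma\big(y^i_\gamma v^j_\gamma-y^j_\gamma v^i_\gamma\big)=0.$$

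To check the rank, keep $v$ generic, and let $\omega^{ij}_\gamma$ be $1$ for $\gamma\in\{\chi(i,j),\chi(j,i)\}$ and $0$ otherwise. Each non-special edge gives $y^i_{\chi(i,j)}=0$. Only the unknowns $y^i_i$ for odd $n$ remain. The special edge $\{i,-i\}$ gives $y^i_iv^{-i}_i=y^{-i}_{-i}v^i_{-i}$, so these vanish too.

Thus $y=0$ for generic parameters, and (10) gives $\delta^{ij}_{\alpha s}=0$.

**Step 4: the remaining blocks.** We now have $b^i_\gamma=\zeta_\gamma v^i_\gamma$ and $\delta^{ij}_\gamma=-\omega^{ij}_\gamma\zeta_\gamma$. The block $U_\rho\otimes U_\rho$ reads
$$\sum_\gamma\zeta_\gamma\,\omega^{ij}_\gamma\,v^i_\gamma\otimes v^j_\gamma=0\quad\text{for all edges }ij.$$
This system has full column rank, as we see by supporting each $\omega_\gamma$ on its own edge. Hence $\zeta=0$.

Only the $\delta$-terms of the last $q^2$ sources are left. They vanish because $q^2$ generic rank-one elements of $U''\otimes U''$ are independent. ∎

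### C.2 Proof of Lemma 8

The hypothesis forces $p\ge3$. Let the source be $r=1$, and write $b^i=b^i_1$. Call the smaller side $I$, and split the larger side into sets $L_i$, $i\in I$, of size $p-1$.

Let $e_1,\dots,e_p$ be the standard basis, and put $\langle x,y\rangle=\sum_{\alpha<p}x_\alpha y_\alpha$. Let $\mathcal V$ be the set of parameters such that
$$a^i_1=e_p,\qquad a^i_s\notin\mathbb Ce_p,\qquad\langle a^i_s,a^l_s\rangle=0\qquad(i\in I,\ l\in L_i,\ s\ge2).$$
This is a vector bundle over an open subset of an affine space, so it is irreducible. Each of the following open conditions is nonempty in $\mathcal V$.

1. *All columns and weights are nonzero, and for each $i$ the vectors $a^l_1$, $l\in L_i$, are independent modulo $e_p$.* This is possible because the vectors $a^l_1$ are unconstrained.

2. *For a given $l\in L_i$, the star with slot $(1,l)$ and edges to the $D$ views of $I\setminus\{i\}$ is rigid.* By Lemma 6, this holds for generic matrices in these views. A change of basis makes the first column $e_p$ in each view of $I\setminus\{i\}$. Since $p\ge3$, any $A^l$ is compatible with some $A^i$. So the choice extends to a point of $\mathcal V$.

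3. *For a given $l\in L_i$, the $k$ matrices $a^i_s\otimes a^l_s$ are independent.* The matrices allowed for $s\ge2$ include $e_\alpha\otimes e_\beta$ and $(e_\alpha+e_p)\otimes e_\beta$ for $\alpha<p$ and $\beta\ne\alpha$. They also include $(e_\alpha+e_\beta)\otimes(e_\alpha-e_\beta)$ for $\alpha<\beta<p$. These span a space of dimension $p^2-1\ge k$. So $e_p\otimes a^l_1$ can be extended to $k$ independent matrices.

Choose a point of $\mathcal V$ where all the conditions hold. For $l\in L_i$, apply the functional $x\otimes y\mapsto\langle x,y\rangle$ to the equation of edge $il$. Every term vanishes except $\omega^{il}_1\langle b^i,a^l_1\rangle$. By condition 1, $b^i\in\mathbb Ce_p$.

Subtract a trivial solution to make $b^i=0$ on $I$. Condition 2 then gives $b^l\in\mathbb Ca^l_1$ for all $l$. Subtract another trivial solution to make $b=0$. Conditions 2 and 3 give $\delta=0$. ∎

## D The full system

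### D.1 Proof of Lemma 9

Consider the linear space of parameters in which only the following weights may be nonzero:

- on an edge of a core, the weights of that core's sources;
- on the edge from $i$ to the $\ell$-th view of its list, the weight of the $s$-th source of $i$, provided $\ell\le\lceil s/\tau\rceil$.

A subsystem does not involve the weights of sources that have no slot in it. Hence each core, each star from Lemma 6, and each remaining edge with no slots is rigid on a nonempty open subset of this space. Choose a parameter in all these subsets, and call its weights $\bar\omega$.

Keep the weights on core edges. For $\varepsilon\ne0$, put $\omega^{ij}_r=\varepsilon^{\lambda_r(i)}\bar\omega^{ij}_r$ when $j$ is in the list of $i$, and substitute $b^i_r=\varepsilon^{-\lambda_r(i)}\bar b^i_r$. The core equations are unchanged. On an edge from $i$ to its list, the $b$-terms of source $r$ become
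$$\bar\omega^{ij}_r\Big(\bar b^i_r\otimes a^j_r+\varepsilon^{\lambda_r(i)-\lambda_r(j)}\,a^i_r\otimes\bar b^j_r\Big).$$
By (4), the exponent is positive whenever $\bar\omega^{ij}_r\ne0$.

The matrix of the full system is thus polynomial in $\varepsilon$. At $\varepsilon=0$, it is the direct sum of the cores, the stars and the remaining edges, so its kernel has dimension $km$. For small $\varepsilon\ne0$, the kernel has dimension at most $km$. It therefore consists of the trivial solutions. ∎

### D.2 Proof of Proposition 10, case 1

Apply Lemma 7 with $n=m$ and $h=\lfloor(p-m+1)/2\rfloor$. The core is the full system. ∎

### D.3 Proof of Proposition 10, case 2

It suffices to treat $k=\lfloor k^*\rfloor-54$. Since $m>200$ and $p\ge t\ge40$, we have $k^*\ge100p^2/(p+99)\ge28p$. Thus $2p<k<p^2$ and $\tau\ge t$.

Put $h=\lfloor t/2\rfloor-5$, so that $h\ge t/3$ and $t/2-h<6$. For $4\le n\le6$, the number $q$ in Lemma 7 is at least $p+5-t>0$, and
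$$q(q+2h)\ge(p+5-t)(p-5)=k^*+4t-25\ge k.$$
So any $n$ views form a core with any $(n-1)h$ sources. We call $(n-1)h$ the *capacity* of such a set of views.

**Step 1: two families of sets of views.** Identify the views with $\mathbb Z_m$. The *length* of an edge is the circular distance between its ends. View $j$ is *ahead* of $i$, and $i$ is *behind* $j$, if $j=i+\ell$ with $0<\ell<m/2$.

Let $P(a)$ be the family of sets $\{x,x+a,\dots,x+4a\}$ with $0\le x<a$. Put $a=\lfloor m/5\rfloor$. The second family is $P(a)$. The first depends on the parity of $m$.

- If $m$ is odd, it is $P(a-1)$.
- If $m=2M$, put $c=\lfloor M/2\rfloor$ and take the sets $\{x,x+c,x+M,x+c+M\}$ with $0\le x<c$. If $M$ is odd, add the two leftover views $2c$ and $2c+M$ to the set with $x=\lfloor c/2\rfloor$.

Sets in the same family are disjoint. Sets in different families share no edge. For odd $m$, a common edge would give $ya=y'(a-1)$ with $1\le y,y'\le4$, which is impossible since $a\ge40$. For even $m$, lengths in the first family are within $1$ of a positive multiple of $m/8$. Lengths in the second are within $4$ of $m/5$ or $2m/5$. These reference values differ by at least $m/40>5$.

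Every edge within a set has length at least $24$. Each member of a set has equally many members ahead of it and behind it, and at most two of each. For the five-element sets, this holds because any two consecutive gaps sum to less than $m/2$. For the other sets, it follows from invariance under $i\mapsto i+M$. When $m$ is even, every edge of length $m/2$ lies within a set of the first family.

**Step 2: the cores.** The first family has total capacity at most $5mh/6\le5mt/12<k$. The two families together have capacity $4h(2a-1)$ for odd $m$, and at least $3mh/4+4ha$ for even $m$. Both numbers are at least $3mh/2\ge mt/2>k$.

Go through the sets, starting with the first family, and fill each to capacity with new sources. Stop when the sources run out, and discard the unused sets.

The last set used belongs to the second family and may be only partly filled. It meets at most five other sets, which hold at most $25h$ sources. Since $k\ge29h$, we can fill it to capacity by reusing sources from sets that it does not meet.

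We now have full cores with disjoint slot sets and disjoint edge sets. Every view lies in at most two of them.

**Step 3: the levels.** Give each source $r$ a *root* view $\pi_r$ in the set where it was new, spreading the roots evenly within each set. A view is then the root of at most $2(5h/6+1)\le5t/6$ sources.

For a slot $(r,i)$ outside the cores, let $\lambda_r(i)\in\{1,\dots,m-1\}$ be the residue of $\pi_r-i$. Order the sources of view $i$ by increasing level. Let its list consist of the views ahead of it that are not joined to it by a core edge, nearest first. No edge is used twice.

**Step 4: the hypotheses of Lemma 9.** Let $c_i\le9$ be the number of core edges at $i$. Then $u_i=k-c_ih$. By Step 1, the list of $i$ has $(m-1-c_i)/2$ entries. It is long enough because
$$\tau\,\frac{m-1-c_i}{2}\ \ge\ k^*-\frac{c_it}{2}\ \ge\ k+54-c_i(h+6)\ \ge\ u_i.$$

Let the $s$-th source of $i$ have level $x$. Then $s\le5xt/6$, so $\lceil s/\tau\rceil\le\lceil5x/6\rceil$. Each of the views $i+1,\dots,i+x$ has a lower level for this source.

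If $x\ge m/2$, these views include the whole list. If $x<24$, they are its first $x$ entries. Otherwise they include its first $x-4\ge\lceil5x/6\rceil$ entries. In each case (4) holds, and Lemma 9 applies. ∎

### D.4 Proof of Proposition 10, case 3

Put
$$D=\lceil1/\tau\rceil,\qquad d=\lceil k/\tau\rceil+D,\qquad G=\lceil(D+1)\tau\rceil.$$
Take $2d+1$ *main* views, identified with $\mathbb Z_{2d+1}$. Among the other views, choose disjoint groups $L_0,\dots,L_{G-1}$ of size $(D+1)(p-1)$. There are enough views, since
$$2d+1<\frac{2k}\tau+\frac2\tau+5,\qquad G(D+1)<(2\tau+2)\Big(\frac1\tau+2\Big)=4\tau+6+\frac2\tau,$$
so the total is less than $2k/\tau+p(4\tau+6+2/\tau)\le m$.

**Cores.** Number the sources $0,\dots,k-1$. Put $\pi_r=\lfloor r/\tau\rfloor$ and
$$I_r=\{\pi_r,\dots,\pi_r+D\}\subset\{0,\dots,d-1\}.$$
Give source $r$ the core of Lemma 8 with sides $I_r$ and $L_{r\bmod G}$. Since $G/\tau\ge D+1$, sources that share a group have disjoint sets $I_r$. So the cores share no edges.

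**Main views.** For a main view $i\notin I_r$, let $\lambda_r(i)$ be the residue of $\pi_r-i$ modulo $2d+1$. Order the sources of $i$ by increasing level, and use the list $i+1,\dots,i+d$. It is long enough because $d\ge k/\tau$.

Let the $s$-th source have level $x$. Each of the views $i+1,\dots,i+x+D$ has a lower level. If $x\ge d$, this gives (4). If $x<d$, the views $i+1,\dots,i+x$ meet $\{0,\dots,d-1\}$ in a single interval. They therefore contain $\pi_r$ for at most $x\tau+1$ sources $r$. Hence $\lceil s/\tau\rceil\le x+D$, and (4) holds again.

**Other views.** Give every remaining non-core slot the level $2d+1$. Let each non-main view have the list $d,\dots,2d$. These edges are not used elsewhere, the list is long enough, and (4) is immediate. Lemma 9 applies. ∎

## E Proofs of the main results

### E.1 Proof of Theorem 2(a)

By Proposition 5, it suffices to prove rigidity for all $k\le k^*-C'$, where $C'$ is an absolute constant.

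**Case 1: $m\le200$.** By (5), $k^*\le(m-1)p/2$. Hence
$$(m-1)\Big\lfloor\frac{p-m+1}{2}\Big\rfloor\ge\frac{(m-1)(p-m)}{2}\ge k^*-\binom m2,$$
and case 1 of Proposition 10 applies.

**Case 2: $m>200$ and $t\ge40$.** This is case 2 of Proposition 10.

**Case 3: $t<40$.** Put $\Delta_0=3\cdot10^5$. If $p\le\Delta_0+2$, then $k^*<p^2$ is bounded and there is nothing to prove.

Otherwise, take $k=\lfloor k^*\rfloor-\Delta_0$ and write $\Delta=k^*-k$. Then $\tau=t+\Delta/(p-1)<41$, so $2p<p^2-41p<k<p^2$. Also $m-1>p^2/20-2p\ge p^2/40$. By (5),
$$m\tau\ \ge\ 2k^*+\frac{(m-1)\Delta}{p-1}\ \ge\ 2k+7500p\ \ge\ 2k+p(4\tau^2+6\tau+2).$$
Case 3 of Proposition 10 gives rigidity for this $k$, and hence for all smaller $k$. ∎

### E.2 Proof of Theorem 3

Combine Proposition 5 with the corresponding case of Proposition 10. In case 2, the upper bound on $m$ is equivalent to $t\ge40$. In case 3, use $p^2-1$ sources, so that $\tau=1/(p-1)$. The required inequality becomes
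$$m\ge2p^3+2p+2+\frac{4p}{p-1},$$
and $4p/(p-1)\le6$ for $p\ge3$. ∎

### E.3 Proof of Corollary 4

The inequality $k\le k^*(m,p)$ is equivalent to $m\ge m_0$, and $k>p$ gives $m_0\ge4$. Fewer than $m_0$ views therefore fail, by Theorem 2(b) and Proposition 1.

Since $k\le\alpha p^2$, we have $m_0\le2+2\alpha p/(1-\alpha)$. Therefore
$$k^*(m_0+1,p)-k^*(m_0,p)=\frac{2(p-1)p^2}{(m_0+2p-3)(m_0+2p-2)}$$
is at least $c_\alpha p$ for some $c_\alpha>0$ depending only on $\alpha$. For large $p$ this exceeds $C$, so Theorem 2(a) applies with $m_0+1$ views. ∎
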